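# A Greedy Construction of Strings without Strong Minimal Sufficient Statistics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vereshchagin [On Algorithmic Strong Sufficient Statistics, CiE 2013] constructed strings whose strong sufficient statistics are all much more complex than their minimal sufficient statistics. We give a short self-contained proof of his theorem with the same parameters. A single greedy choice replaces the probabilistic lemma and the repeated rebuilding of the model. The same argument proves his second theorem, in which such strings fill most of a suitable finite set.

## 1 Introduction

### 1.1 Sufficient statistics

A *model* for a binary string $x$ is a finite set $A$ of strings that contains $x$. It is an *$(i,j)$-description* of $x$ if $C(A)\le i$ and $\log|A|\le j$, where $C$ is Kolmogorov complexity. Since $x$ is determined by $A$ and its index in $A$, the sum $C(A)+\log|A|$ cannot be much less than $C(x)$. The model is an *$\varepsilon$-sufficient statistic* if
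$$C(A)+\log|A|\le C(x)+\varepsilon .$$
Informally, a *minimal sufficient statistic* (MSS) is a simplest model that is sufficient for a negligible $\varepsilon$.

### 1.2 Strong sufficient statistics

An MSS can be cut out of an enumeration of all strings of bounded complexity [1, 8], and such a model says little about the particular string $x$. This led Vereshchagin to require that a short *total* program produce the model from $x$ (see [5, 6]). A model is *$l$-strong* for $x$ if there is such a program of length at most $l$.

The main theorem of [5] shows that a string may have an MSS and no strong MSS. Such strings are called *strange* in the later literature [3, 6, 7].

### 1.3 The earlier proof

The proof in [5] builds a model $A$ of about $2^j$ strings while enumerating the forbidden descriptions. It pools all the sets that short total programs output on $n$-bit inputs. A probabilistic lemma, proved by two union bounds, gives an $A$ that meets each small set of the pool in $O(n)$ points. Whenever forbidden descriptions cover $A$, it is rebuilt. A further count bounds the number of rebuildings by $O(n^2 2^i)$.

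The result also appears in [6] and [7, Section 7.4]. As far as we recall, the proofs there follow the same plan, and we know of no other proof. Our detailed comparison is with [5] only.

### 1.4 Our result

We prove both theorems of [5] without the probabilistic lemma. Pooling the outputs forgets which input produced each set, whereas a single string has fewer than $2^{l+1}$ models that are $l$-strong for it. So we can choose the elements of $A$ one at a time, each outside the small strong models of its predecessors. No two elements of $A$ then share a small strong model, and the pigeonhole principle finishes the proof.

This greedy step is the new part of the argument. From [5] we keep the enumeration of programs that halt on all $n$-bit inputs, and the plan of avoiding known descriptions so that the remaining ones are too few to spoil all of $A$. The other tools are classical:

- Taking the first string outside all simple small sets goes back to Shen [4].
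- A rounded count of enumerated objects serves as advice in [1, 8]. Here it takes the place of the number of rebuildings.
- The greedy rule is of the kind Gilbert used for codes [2].

The view of strong models as cells of simple partitions ([6], [3, Lemma 19]) is also related. The proof invokes no result from these papers.

## 2 Preliminaries

The definitions are those of [5]. Logarithms are binary, and natural numbers include $0$. Finite sets of strings are identified with strings by a fixed computable bijection, so every output of a program can be read as a finite set.

Fix a universal machine $U$. The complexity $C(x|y)$ is the least length of a program $p$ with $U(p,y)=x$, and $C(x)$ is its value for empty $y$. The total conditional complexity $CT(x|y)$ is the same minimum over those $p$ for which $U(p,z)$ is defined for all $z$. Thus a model $A$ for $x$ is $l$-strong when $CT(A|x)\le l$.

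We use three elementary facts:

- There are $2^{m+1}-1$ programs of length at most $m$.
- A partial computable map increases complexity by at most a constant.
- If $x\in A$ has index at most $2^m$ in the lexicographic list of $A$, then $C(x)\le C(A)+m+O(\log(m+2))$.

All constants in $O(\cdot)$ depend only on $U$ and the encoding of sets.

## 3 Results

The first statement is Theorem 1 of [5].

**Theorem 1.** *Let $n,i,j,l$ be natural numbers with*
$$l\le i,\qquad i+j\le n-3 .$$
*Some string $x$ of length $n$ and complexity $i+j+O(\log n)$ has*

*(a) an $(i+O(\log n),\,j)$-description,*

*(b) no $(i,\,n-i-3)$-description,*

*(c) no $l$-strong $(i+j,\,n-i-j-3)$-description.*

To see the separation, take $l=i=j=\lfloor n/3\rfloor$ with $n$ large. By (a), $x$ has an $O(\log n)$-sufficient statistic of complexity at most $n/3+O(\log n)$. On the other hand, every $n/4$-strong $n/4$-sufficient statistic $S$ has complexity at least $2n/3-O(\log n)$.

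Indeed, suppose that $r=i+j-C(S)-\lceil c\log n\rceil\ge0$, where $c$ is a large constant, and cut $S$ into $2^r$ consecutive, nearly equal parts. The part containing $x$ has complexity at most $i+j$ and log-cardinality at most $n/4+O(\log n)$, and it is $(n/4+O(\log n))$-strong. This contradicts (c). The same cutting, with (b) in place of (c), shows that every $n/4$-sufficient statistic has complexity at least $n/3-O(\log n)$. So the model in (a) is an MSS.

The second statement bounds the number of elements of the model that fail to behave in this way.

**Theorem 2.** *Let $n,i,j,l,k$ be natural numbers with*
$$l\le i,\qquad i+j\le n-3,\qquad k\le j .$$
*There is a set $A\subset\{0,1\}^n$ with $|A|=2^j$ and $C(A)\le i+k+O(\log n)$ whose elements $x$, with fewer than $2^{j-k}$ exceptions, satisfy (b), (c) and*
$$i+j-O(1)\le C(x)\le i+j+k+O(\log n).$$

This implies Theorem 2 of [5], where the cardinality of $A$ is only required to lie between $2^j/n$ and $2^j$.

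*Remark 1.* The term $k$ in the bound on $C(A)$ is necessary. One of the first $2^{j-k}$ elements of $A$ is not an exception, and its complexity is at most $C(A)+j-k+O(\log n)$. Hence $C(A)\ge i+k-O(\log n)$.

## A Appendix: Proofs

**Proof of Theorem 1.** Call a set *small* if it has at most $2^{n-i-j-3}$ elements. Singletons are small, since $i+j\le n-3$. Consider three families:

- $\mathcal P$, the programs $p$ of length at most $i$ such that $U(p,x)$ is defined for all $x\in\{0,1\}^n$;
- $\mathcal D$, the sets of complexity at most $i$ and cardinality at most $2^{n-i-3}$;
- $\mathcal B$, the small sets of complexity at most $i+j$.

We have $|\mathcal P|,|\mathcal D|<2^{i+1}$ and $|\mathcal B|<2^{i+j+1}$. Each family can be enumerated given $n,i,j$. For $\mathcal P$ this holds because only finitely many computations have to halt.

*The advice.* Put
$$N=|\mathcal P|+|\mathcal D|+\big\lfloor|\mathcal B|/2^j\big\rfloor<2^{i+3}.$$
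Given $n,i,j,N$, enumerate the three families in parallel until this sum, evaluated on the members found so far, equals $N$. No summand can exceed its final value, so all three have then reached it. We thus obtain all of $\mathcal P$, all of $\mathcal D$, and a subfamily $\mathcal B'\subseteq\mathcal B$ with
$$|\mathcal B\setminus\mathcal B'|<2^j .$$

*The greedy choice.* For $x\in\{0,1\}^n$, let $\mathcal M(x)$ consist of the singleton $\{x\}$ and those sets $U(p,x)$, $p\in\mathcal P$, that are small. This is a family of at most $2^{i+1}$ small sets. Since $l\le i$, it includes every small $l$-strong model for $x$.

For $t=1,\dots,2^j$, let $x_t$ be the lexicographically first $n$-bit string that lies in no set of
$$\mathcal D\ \cup\ \mathcal B'\ \cup\ \mathcal M(x_1)\cup\dots\cup\mathcal M(x_{t-1}).$$
Such a string exists, because the total size of these sets is at most
$$2^{i+1}\,2^{n-i-3}+2^{i+j+1}\,2^{n-i-j-3}+2^j\,2^{i+1}\,2^{n-i-j-3}=\tfrac34\,2^n .$$
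The chosen strings are distinct, since $\{x_s\}\in\mathcal M(x_s)$. The set $A=\{x_1,\dots,x_{2^j}\}$ is computed from $n,i,j,N$, so $C(A)\le i+O(\log n)$. Every element of $A$ therefore satisfies (a). It also satisfies (b), as it lies in no set of $\mathcal D$.

*The count.* Call $x_t$ *spoiled* if it lies in some set $B_t\in\mathcal M(x_t)\cap\mathcal B$. By the choice of $x_t$, this set is not in $\mathcal B'$. If $s<t$ and both $x_s$ and $x_t$ are spoiled, then $B_s\ne B_t$, because $x_t$ lies in $B_t$ and was chosen outside $B_s$. So at most $|\mathcal B\setminus\mathcal B'|<2^j$ strings are spoiled, and some $x\in A$ is not.

This $x$ satisfies (c): a description forbidden by (c) would belong to $\mathcal M(x)\cap\mathcal B$ and would spoil $x$. For the same reason $\{x\}\notin\mathcal B$, that is, $C(\{x\})>i+j$. Hence
$$i+j-O(1)\le C(x)\le C(A)+j+O(\log n).$$
As $C(A)\le i+O(\log n)$, we get $C(x)=i+j+O(\log n)$. ∎

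**Proof of Theorem 2.** Use instead the advice
$$N=|\mathcal P|+|\mathcal D|+\big\lfloor|\mathcal B|/2^{j-k}\big\rfloor<2^{i+k+3}.$$
It yields $\mathcal P$, $\mathcal D$ and a subfamily $\mathcal B'$ with $|\mathcal B\setminus\mathcal B'|<2^{j-k}$. The same greedy rule gives a set $A$ of $2^j$ strings, now with $C(A)\le i+k+O(\log n)$. By the same count, fewer than $2^{j-k}$ of them are spoiled. As above, every unspoiled $x\in A$ satisfies (b), (c) and
$$i+j-O(1)\le C(x)\le C(A)+j+O(\log n)\le i+j+k+O(\log n).\qquad ∎$$
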